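# A Sharp Second Law for Sensor-Based Control with Matched Noise and Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy bound of Pacelli and Theodorou allows a small information budget $\bar I$ to reduce the cost of a control task by order $\sqrt{\bar I}$. We determine how far this can be improved for tasks of bounded curvature. Consider a nonlinear plant with matched Gaussian actuator noise of variance $\sigma^2$, control cost $\frac R2|u|^2$, and a non-negative trajectory cost whose Hessian has spectrum in $[-\alpha,\Lambda]$, with $\Lambda>0$. If $0\le\alpha\le R$, no sensor and causal controller can improve on the best open-loop input by more than
$$\sigma^2\big(\sqrt{R+\Lambda}-\sqrt{R-\alpha}\big)^2\,\bar I .$$
The constant is optimal for every horizon of at least two steps. If $\alpha>R$, the square root can be attained. For i.i.d. non-Gaussian noise, a horizon-independent linear law holds if and only if the noise satisfies Talagrand's transport inequality. A matrix form of the bound is exact for linear-quadratic tasks when the sensor is optimized subject to the budget.

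## I. Introduction

A sensor is worth installing only if feedback saves enough relative to open-loop control. In thermodynamics this saving has a fixed ceiling: each nat of measured information buys at most $k_BT$ of work [3]. A comparable exchange rate for nonlinear control would let a designer reject a sensor without synthesizing a controller for it.

For linear plants with quadratic costs, the tradeoff between information and cost is well understood [4], [5]. For nonlinear plants, Atay, Chandrasekaran and Kostina [6] characterize the required communication rate through a directed information minimization, which must still be evaluated. Leighton et al. [7] bound the information needed to hold a steady state when control effort is free. Building on [2], Pacelli and Theodorou [1] derive a finite-horizon *task-relevant free energy* (TRFE) bound that includes control effort. They certify its computation under matched noise when the control weight exceeds the semiconvexity constant of the state cost. At small budgets, their bound permits a saving of order $\sqrt{\bar I}$ (Proposition 1).

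We show that the comparison between control weight and semiconvexity also decides whether such a saving is possible, provided the Hessian is bounded above. Our results are:

1. A **curvature-information bound** (Theorem 1) for every sensor and causal controller. It determines the largest saving at a given budget exactly for quadratic tasks, and up to an explicit error for nearly quadratic ones (Theorem 3).
2. A **closed-form second law** (Theorem 2) with the optimal constant. Its refinement for finite budgets is within a factor of two of the worst case, and is exact in two regimes (Theorem 4).
3. **Necessity of the hypotheses** (Theorems 5 and 6). The linear law fails beyond the convexity condition, and its horizon-independent form characterizes the admissible noise laws.

The qualitative role of curvature is known. Ties between optimal actions make weak information especially valuable [9], and strong convexity yields fast rates in learning theory [8]. Applied here, the usual fast-rate argument gives the constant $\sigma^2\max(\alpha,\Lambda)^2/(R-\alpha)$. This diverges at $\alpha=R$, and on the scalar benchmark of [1] it is 3200, against our 7.24.

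The sharp constant comes from combining three existing tools: Gaussian transport [10], [11], zero-mean penalties that encode causality [12], and interpolation inequalities for smooth convex functions [13]. Its algebraic form is that of the Shisha–Mond matrix inequality [14].

## II. Problem Formulation

Fix a horizon $T\ge2$ and an initial state $x_0$. The inputs $u=u_{0:T-1}$ have blocks in $\mathbb R^m$. Write $|x|_A^2=x^{\mathsf T}Ax$.

**Assumption 1 (Matched Noise and Control Cost).** The dynamics are
$$x_{t+1}=f_t(x_t,\zeta_t),\qquad \zeta_t=u_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2\mathrm{Id})\ \text{i.i.d.}$$
The cost is $S(\zeta)+\frac12\sum_t|u_t|_R^2$, where $R\succ0$ and $S(\zeta)=\sum_{t=0}^Tq_t(x_t(\zeta))$ with $q_t\ge0$.

A linear change of input coordinates reduces any nondegenerate noise covariance to this form. Define
$$G(\zeta):=S(\zeta)+\tfrac12\textstyle\sum_t|\zeta_t|_R^2 .$$

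**Assumption 2 (Two-Sided Curvature).** The function $G$ is $C^2$, and $0\preceq A\preceq\nabla^2G(\zeta)\preceq B$ for all $\zeta$ and fixed matrices $A,B$.

The hypothesis $\alpha<\lambda_{\min}(R)$ of [1, Thm. 3] supplies the lower bound. The upper bound is an additional requirement.

A *sensor* draws $y_t$ from an arbitrary kernel given $(\zeta_{0:t-1},y_{0:t-1})$. A *controller* sets $u_t=\pi_t(y_{0:t})$ and has expected cost $J[\pi]$. In every closed loop,
$$w_{t:T-1}\ \text{is independent of}\ (w_{0:t-1},y_{0:t}).\tag{1}$$
We need only consider controllers of finite cost, and these satisfy $\mathbb E|u|^2<\infty$. By (1), $\mathbb E[u_t^{\mathsf T}Rw_t]=0$. Therefore
$$J[\pi]=\mathbb E\,G(u+w)-\tfrac12T\sigma^2\operatorname{tr}R.\tag{2}$$

Let $u_{\rm ol}$ be an optimal deterministic input and $J_{\rm ol}$ its cost. With $y=y_{0:T-1}$, we study the *largest saving at budget $\bar I$*,
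$$V(\bar I):=\sup\big\{J_{\rm ol}-J[\pi]\ :\ \mathbb I[w;y]\le\bar I\big\},$$
where the supremum ranges over sensors and controllers.

This covers the sensors $y_t=h_t(x_t)+v_t$ of [1]. For them, $x_t$ is a function of $(w,y_{0:t-1})$, and $y_t$ depends on this pair only through $x_t$. Hence
$$\mathbb I[w;y]=\sum_t\mathbb I[x_t;y_t\mid y_{0:t-1}]\le\sum_t\mathbb I[x_t;y_t].\tag{3}$$
Every budget of [1] is thus a budget here, and an upper bound on $V$ gives a lower bound on the optimal cost $J^\star$ for the given sensor.

**Remark 1 (Scope).** Suppose $x_{t+1}=f(x_t)+\zeta_t$ with $\|Df\|\le\rho<1$ and $\|D^2f\|\le c_f$. Suppose also that $|\nabla q_t|\le c_1$ and $0\preceq\nabla^2q_t\preceq c_2\mathrm{Id}$. The costate is bounded by $c_1/(1-\rho)$, and the linearized input-to-state gain by $1/(1-\rho)$. So, at every horizon, $\nabla^2S$ has spectrum in $[-\alpha,\Lambda]$ with $\alpha=c_fc_1/(1-\rho)^3$ and $\Lambda=\alpha+c_2/(1-\rho)^2$.

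## III. Curvature-Information Bound

If the sensor carries little information, then $w$ lies close to a vector $z$ that is independent of the observations. We expand the cost around $z$. The linear term has mean zero, and curvature and causality control the remainder.

The last disturbance is never observed. Accordingly, let $\mathcal L=\{d\in\mathbb R^{mT}:d_{T-1}=0\}$, which has dimension $n=m(T-1)$.

**Definition 1 (Curvature Certificate).** A positive semidefinite form $K$ on $\mathcal L$ is a *curvature certificate* if there are $\theta\in[0,1)$ and a block upper triangular matrix $\Gamma$ (that is, $\Gamma_{ts}=0$ for $s<t$) such that
$$|d|_A^2-|d+\delta|_A^2+\frac{|d-\theta(d+\delta)|_{B-A}^2}{1-\theta^2}+2\delta^{\mathsf T}\Gamma d\le|d|_K^2\tag{4}$$
for all $d\in\mathcal L$ and $\delta\in\mathbb R^{mT}$.

For fixed $\theta$, this is a linear matrix inequality in $(K,\Gamma)$. If $K$ has eigenvalues $k_1,\dots,k_n$, define the water-filling value
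$$\Psi_K(\bar I):=\frac{\sigma^2}2\max\Big\{\sum_jk_j(1-e^{-2I_j}):I_j\ge0,\ \sum_jI_j\le\bar I\Big\}.$$

**Theorem 1 (Curvature-Information Bound).** Under Assumptions 1 and 2, every curvature certificate $K$ satisfies
$$V(\bar I)\le\Psi_K(\bar I)\le\sigma^2\|K\|\,\bar I .$$

The proof uses two lemmas. The first is a weighted form of the transport argument in [10], [11].

**Lemma 1.** Let $w\sim\mathcal N(0,\sigma^2\mathrm{Id}_n)$, $\mathbb I[w;y]\le\bar I$ and $K\succeq0$. There is a centered Gaussian vector $z$, a function of $(w,y)$, that is independent of $y$ and satisfies $\frac12\mathbb E|w-z|_K^2\le\Psi_K(\bar I)$.

*Proof.* Scale so that $\sigma=1$, and use coordinates in an eigenbasis of $K$. Put $I_j=\mathbb I[w_j;y\mid w_{<j}]$, so that $\sum_jI_j\le\bar I$.

Since $I_j$ is finite, $w_j$ has a conditional density $p_j$ given $(y,w_{<j})$. Let $F_j$ be its distribution function. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set $g_j=\Phi^{-1}(F_j(w_j))$. Then $g_j$ is standard normal and independent of $(y,w_{<j})$. It follows that $y,g_1,\dots,g_n$ are mutually independent.

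Given $(y,w_{<j})$, we have $w_j=\tau(g_j)$ for an increasing map $\tau$ satisfying $\varphi=(p_j\circ\tau)\,\tau'$ almost everywhere. Taking logarithms gives $\mathbb E\log\tau'(g_j)=-I_j$. Integrate by parts, discard the non-negative singular part of $d\tau$, and apply Jensen's inequality:
$$\mathbb E[w_jg_j]\ge\mathbb E\,\tau'(g_j)\ge e^{-I_j}.$$
Thus $z_j=e^{-I_j}g_j$ satisfies $\mathbb E(w_j-z_j)^2\le1-e^{-2I_j}$. Sum with weights $k_j/2$. ∎

**Lemma 2.** Let $C$ be a $C^2$ function with $0\preceq\nabla^2C\preceq D$, $C(0)=0$ and $\nabla C(0)=0$. For all $d,x$ and $\theta\in[0,1)$,
$$C(d)-C(x)\le\frac{|d-\theta x|_D^2}{2(1-\theta^2)} .$$

*Proof.* By continuity, we may assume $D\succ0$. Write $|\cdot|_*=|\cdot|_{D^{-1}}$. Smooth convex functions satisfy [15, Thm. 2.1.5]
$$C(p')\ge C(p)+\nabla C(p)^{\mathsf T}(p'-p)+\tfrac12|\nabla C(p')-\nabla C(p)|_*^2 .$$
Let $g=\nabla C(d)$ and $g'=\nabla C(x)$. The pair $(p',p)=(x,d)$ gives the first inequality below. The pairs $(0,d)$ and $(x,0)$ together give the second:
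$$\begin{aligned}C(d)-C(x)&\le g^{\mathsf T}(d-x)-\tfrac12|g-g'|_*^2,\\ C(d)-C(x)&\le g^{\mathsf T}d-\tfrac12|g|_*^2-\tfrac12|g'|_*^2 .\end{aligned}$$
Average them with weights $\theta$ and $1-\theta$. Since $\theta|g-g'|_*^2+(1-\theta)|g'|_*^2\ge\theta(1-\theta)|g|_*^2$,
$$C(d)-C(x)\le g^{\mathsf T}(d-\theta x)-\tfrac12(1-\theta^2)|g|_*^2 .$$
Maximize the right side over $g$. ∎

*Proof of Theorem 1.* For any $p$, apply Lemma 2 with $D=B-A$ to
$$C(x)=G(p+x)-G(p)-\nabla G(p)^{\mathsf T}x-\tfrac12|x|_A^2$$
at the points $d$ and $d+\delta$. Together with (4), this gives, for $d\in\mathcal L$,
$$G(p+d)-G(p+d+\delta)\le-\nabla G(p)^{\mathsf T}\delta-\delta^{\mathsf T}\Gamma d+\tfrac12|d|_K^2 .\tag{5}$$

Fix a closed loop with $\mathbb I[w;y]\le\bar I$. Obtain $z_{0:T-2}$ from Lemma 1 applied to $w_{0:T-2}$, and put $z_{T-1}=w_{T-1}$. By (1), the whole vector $z$ is independent of $y$, and hence of $u$.

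Let the deterministic vector $\bar u$ minimize the coercive function $\mathbb E\,G(\cdot+z)$, so that $\mathbb E\nabla G(\bar u+z)=0$. In (5), take
$$p=\bar u+z,\qquad d=w-z,\qquad\delta=u-\bar u .$$
Independence gives $\mathbb E[\nabla G(p)^{\mathsf T}\delta]=0$ and $\mathbb E[\delta^{\mathsf T}\Gamma z]=0$. The term $\delta^{\mathsf T}\Gamma w$ pairs $\delta_t$ only with $w_s$ for $s\ge t$, so it has mean zero by (1). Therefore
$$\mathbb E\,G(\bar u+w)-\mathbb E\,G(u+w)\le\Psi_K(\bar I).$$
By (2), the left side is the cost of the open-loop input $\bar u$ minus $J[\pi]$. It is therefore at least $J_{\rm ol}-J[\pi]$. The second inequality of the theorem follows from $1-e^{-2s}\le2s$. ∎

## IV. Pricing Sensor Information

### A. A Closed-Form Exchange Rate

For $0\le a<b$ and $k>0$, write
$$\kappa:=(\sqrt b-\sqrt a)^2,\qquad\psi_k(\bar I):=\tfrac k2\,\sigma^2\kappa\,\big(1-e^{-2\bar I/k}\big).$$

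**Theorem 2 (Second Law).** Under Assumptions 1 and 2 with $A=a\,\mathrm{Id}$ and $B=b\,\mathrm{Id}$,
$$V(\bar I)\le\psi_{m(T-1)}(\bar I)\le\sigma^2\kappa\,\bar I .$$
In particular, if $\nabla^2S$ has spectrum in $[-\alpha,\Lambda]$ and $\alpha\le\lambda_{\min}(R)$, one may take $a=\lambda_{\min}(R)-\alpha$ and $b=\lambda_{\max}(R)+\Lambda$.

*Proof.* Choose $\theta=\sqrt{a/b}$ and $\Gamma=\sqrt{ab}\,\mathrm{Id}$. With $x=d+\delta$, the left side of (4) is
$$a|d|^2-a|x|^2+|\sqrt b\,d-\sqrt a\,x|^2+2\sqrt{ab}\,(x-d)^{\mathsf T}d=\kappa|d|^2 .$$
This identity holds for all $d\in\mathbb R^{mT}$. Thus $K=\kappa\,\mathrm{Id}$ is a certificate. By concavity, the uniform allocation $I_j=\bar I/n$ is optimal in $\Psi_K$. ∎

**Remark 2 (Fluctuation Inequality).** The random variable
$$X=G(u_{\rm ol}+w)-G(u+w)+\sqrt{ab}\,(u-u_{\rm ol})^{\mathsf T}w$$
has closed-loop mean $J_{\rm ol}-J[\pi]$. Fix a deterministic $u$, give $w$ any law $\nu$ of finite relative entropy, and couple it optimally to $z\sim\gamma=\mathcal N(0,\sigma^2\mathrm{Id})$. Then (5) with $p=u_{\rm ol}+z$ and Talagrand's inequality [10] give $\mathbb E_\nu X\le\sigma^2\kappa\,\mathbb D[\nu\|\gamma]$. By the Gibbs variational principle, $\mathbb E_\gamma e^{X/(\sigma^2\kappa)}\le1$. Averaging over $y$ yields
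$$\mathbb E_\pi\exp\big(X/(\sigma^2\kappa)-\iota\big)\le1$$
for any closed loop with finite information, where $\iota$ is the information density of $(w,y)$. This is a counterpart of the Sagawa–Ueda relation [3], a connection suggested in [1].

### B. Self-Consistent Form

Following [1], the budget can be tied to the achieved cost.

**Corollary 1.** In the setting of Theorem 2, let $y_t=h_t(x_t)+v_t$ with independent noises $v_t\sim\mathcal N(0,\sigma_v^2\mathrm{Id})$. If $|h_t|^2\le\lambda q_t$ for all $t$, then
$$J^\star\ge\frac{J_{\rm ol}}{1+\lambda\sigma^2\kappa/(2\sigma_v^2)} .\tag{6}$$

*Proof.* The Gaussian channel satisfies $\mathbb I[x_t;y_t]\le\mathbb E|h_t(x_t)|^2/(2\sigma_v^2)$. By (3), $\mathbb I[w;y]\le\lambda J[\pi]/(2\sigma_v^2)$. Apply Theorem 2 and rearrange. ∎

For comparison, the TRFE bound is
$$J_{\rm irr}(\bar I)=\sup_{\beta>0}\inf_u\Big\{-\tfrac1\beta\log\mathbb E\,e^{-\beta S(u+w)}+\tfrac12\textstyle\sum_t|u_t|_R^2-\bar I/\beta\Big\}.$$

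**Proposition 1.** Under Assumptions 1 and 2, let $S$ be nonconstant and put $Z=S(u_{\rm ol}+w)$. As $\bar I\to0$,
$$J_{\rm irr}(\bar I)\le J_{\rm ol}-\sqrt{2\operatorname{Var}(Z)\,\bar I}+O(\bar I).$$

*Proof.* The variable $Z$ is non-negative and nonconstant, with finite moments of every order. Tilt the law $\gamma$ of $w$ by $e^{-sZ}$ to obtain $\nu_s$. As $s\downarrow0$,
$$\mathbb E_{\nu_s}Z=\mathbb EZ-s\operatorname{Var}Z+O(s^2),\qquad\mathbb D[\nu_s\|\gamma]=\tfrac12s^2\operatorname{Var}Z+O(s^3).$$
Choose $s$ so that the divergence equals $\bar I$. For every $\beta$, the Gibbs principle gives $-\beta^{-1}\log\mathbb Ee^{-\beta Z}-\bar I/\beta\le\mathbb E_{\nu_s}Z$. Now take $u=u_{\rm ol}$ in $J_{\rm irr}$. ∎

Theorem 2 is therefore strictly stronger than the TRFE bound on every such task at all sufficiently small positive budgets. When the budget is of order $\sigma_v^{-2}$, the permitted saving falls from at least order $\sigma_v^{-1}$ to order $\sigma_v^{-2}$.

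## V. Sharpness of the Bound

### A. Individual Tasks

**Theorem 3 (Nearly Quadratic Tasks).** Under Assumptions 1 and 2 with $A\succ0$ and $B=(1+\varepsilon)A$,
$$0\le\inf_K\Psi_K(\bar I)-V(\bar I)\le2\varepsilon\sigma^2\|A\|\,\bar I,$$
where the infimum is over curvature certificates.

At $\varepsilon=0$, this is a dual description of the known linear-quadratic tradeoff [4].

*Proof.* The first inequality is Theorem 1. For block upper triangular $\Gamma$, define $K_\Gamma$ on $\mathcal L$ by $|d|^2_{K_\Gamma}=|(\Gamma-A)d|^2_{A^{-1}}$, and set $\Psi_0=\inf_\Gamma\Psi_{K_\Gamma}(\bar I)$. Maximizing the left side of (4) over $\delta$ with $\theta=0$ shows that $K_\Gamma+\varepsilon\|A\|\mathrm{Id}$ is a certificate. Hence
$$\inf_K\Psi_K(\bar I)\le\Psi_0+\varepsilon\sigma^2\|A\|\bar I .$$
It remains to construct a closed loop that saves at least $\Psi_0-\varepsilon\sigma^2\|A\|\bar I$.

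Let $\mathcal Q$ be the compact convex set of covariances on $\mathcal L$ with $0\preceq Q\preceq\sigma^2\mathrm{Id}$ and $\det(\mathrm{Id}-Q/\sigma^2)\ge e^{-2\bar I}$. Hadamard's inequality in an eigenbasis of $K$ gives $\Psi_K(\bar I)=\max_{Q\in\mathcal Q}\frac12\operatorname{tr}(KQ)$. The function $\operatorname{tr}(K_\Gamma Q)$ is convex in $\Gamma$ and linear in $Q$. By the minimax theorem, some $Q\in\mathcal Q$ satisfies
$$\inf_\Gamma\tfrac12\operatorname{tr}(K_\Gamma Q)=\Psi_0 .$$
This least-squares problem has a minimizer $\Gamma$.

Write $w=\hat w+\tilde w$ as a sum of independent centered Gaussians, where $\hat w\in\mathcal L$ has covariance $Q$. Put $\delta=A^{-1}(\Gamma-A)\hat w$. The normal equations say that $\mathbb E[\delta_t\hat w_s^{\mathsf T}]=0$ for $s\ge t$. Consequently,
$$\mathbb E|\delta|_A^2=-\mathbb E[\delta^{\mathsf T}A\hat w]=2\Psi_0,\qquad\mathbb E|\hat w+\delta|_A^2=\mathbb E|\hat w|_A^2-2\Psi_0 .$$

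They also show that the Gaussian regression $\delta=Fw+\eta$, with $\eta$ independent of $w$, has $F$ strictly block lower triangular. Let the controller be $u_t=u_{{\rm ol},t}+y_t$. Let the sensor draw $y_t$ from the conditional law of $\delta_t$ given $(w_{<t},\delta_{<t})$, substituting $\delta_s=y_s$ and $w_s=\zeta_s-u_{{\rm ol},s}-y_s$. Triangularity ensures that $(w,y)$ has the law of $(w,\delta)$. In particular, $\mathbb I[w;y]\le\mathbb I[w;\hat w]\le\bar I$.

Expand $G$ around $u_{\rm ol}+\tilde w$. The linear terms have mean zero by independence, so the saving is at least
$$\tfrac12\mathbb E|\hat w|_A^2-\tfrac{1+\varepsilon}2\mathbb E|\hat w+\delta|_A^2\ \ge\ \Psi_0-\tfrac\varepsilon2\|A\|\operatorname{tr}Q .$$
Finally, $\operatorname{tr}Q\le2\sigma^2\bar I$ on $\mathcal Q$. ∎

### B. The Worst Case

From here on, the control weight is a scalar $R>0$. Any $S\ge0$ is the state cost of a plant that stores its inputs and is charged at the final time. We may therefore specify examples by $S$ alone.

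**Theorem 4 (Optimal Constant).** Fix $0\le\alpha\le R$ and $\Lambda>0$, and put $a=R-\alpha$ and $b=R+\Lambda$. Let $V_{\max}(\bar I)$ be the supremum of $V(\bar I)$ over tasks satisfying Assumption 1 whose Hessian $\nabla^2S$ has spectrum in $[-\alpha,\Lambda]$. Then
$$\psi_{m\lfloor T/2\rfloor}(\bar I)\le V_{\max}(\bar I)\le\psi_{m(T-1)}(\bar I).$$
The two sides differ by at most a factor of two, and the right inequality is an equality if $T=2$ or $\alpha=R$. For every $m$ and $T\ge2$,
$$\sup_{\bar I>0}\frac{V_{\max}(\bar I)}{\bar I}=\sigma^2\big(\sqrt{R+\Lambda}-\sqrt{R-\alpha}\big)^2 .$$

*Proof.* The upper bound is Theorem 2. We first give quadratic examples, for which $u_{\rm ol}=0$, and then make their state costs non-negative.

*Paired steps.* Suppose $a>0$. Let $M$ be the symmetric $2\times2$ matrix with
$$M_{11}=a+b-\sqrt{ab},\qquad M_{22}=\sqrt{ab},\qquad M_{12}=(\kappa\sqrt{ab})^{1/2}.$$
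Its trace is $a+b$ and its determinant is $ab$, so its eigenvalues are $a$ and $b$. On one input channel and two consecutive steps, take $G=\frac12|(\zeta_0,\zeta_1)|_M^2$ and $y_1=\zeta_0+v_1$ with Gaussian $v_1$. Use
$$u_0=0,\qquad u_1=-(M_{12}/M_{22})\,\hat w_0,\qquad\hat w_0=\mathbb E[w_0\mid y_1].$$
If this measurement carries $i$ nats, the saving is
$$\frac{M_{12}^2}{2M_{22}}\,\mathbb E\hat w_0^2=\tfrac12\sigma^2\kappa\,(1-e^{-2i}).$$
Use $k=m\lfloor T/2\rfloor$ disjoint copies with $i=\bar I/k$, and put no state cost on a leftover step. The total saving is $\psi_k(\bar I)$. These sensors have the form used in [1], and both sides of (3) equal $\bar I$.

*The endpoint $a=0$.* On each channel, let $G$ be $b/2$ times the squared distance from $\zeta$ to the line spanned by $(1,\ell,\dots,\ell^{T-1})$. Open-loop control gives $\mathbb EG=\frac b2(T-1)\sigma^2$.

Let $y_{t+1}=\zeta_t+v_{t+1}$. Since $u_t$ is known, this is a Gaussian measurement of $w_t$. Choose its noise so that it carries $i=\bar I/n$ nats about $w_t$, and call the resulting conditional mean $\hat w_t$. Set $u_0=0$ and $u_{t+1}=\ell(u_t+\hat w_t)$. Solving the recursion gives, for $t\le T-2$,
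$$\zeta_t-\ell^{\,t-T+1}\zeta_{T-1}=w_t-\hat w_t+O(1/\ell)\quad\text{in }L^2 .$$
Hence $\mathbb EG\le\frac b2(T-1)\sigma^2e^{-2i}+o(1)$ as $\ell\to\infty$. Summed over channels, the saving is at least $\psi_n(\bar I)-o(1)$. Since $\psi_k$ is nondecreasing in $k$, this also proves the lower bound at $a=0$.

*Non-negativity.* In orthonormal coordinates, each $S$ above is a sum of terms $\frac12cs^2$ with $c\in[-\alpha,\Lambda]$. Replace each term having $c<0$ by an even $C^2$ function that agrees with it on $[-\rho,\rho]$. Choose its second derivative to lie in $[c,\Lambda]$ and to equal $\Lambda$ for $|s|\ge\rho+1$. After a constant is added, $S\ge0$. The new $G$ is even and convex, so $u_{\rm ol}=0$ remains optimal. By dominated convergence, each fixed controller's saving tends to its quadratic value as $\rho\to\infty$.

The remaining claims follow from $n/2\le k\le n$ and $\psi_k'(0)=\sigma^2\kappa$. ∎

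The optimal constant diverges with $\Lambda$. Semiconvexity alone therefore cannot give a uniform linear law.

## VI. Necessity of the Hypotheses

The exchange rate is still finite at $\alpha=R$. It is infinite immediately beyond that point.

**Theorem 5 (Beyond Convexity).** Let $\alpha>R$ and $\Lambda>0$. There is a task satisfying Assumption 1 with $m=1$ and $T=2$, whose Hessian $\nabla^2S$ has spectrum in $[-\alpha,\Lambda]$, such that $V(\bar I)\ge c\sqrt{\bar I}$ for some $c>0$ and all small $\bar I$.

*Proof.* Choose $\alpha'\in(R,\alpha)$. Let $\phi$ be an even $C^2$ function with $\phi''\in[-\alpha',\Lambda/2]$, with $\phi''=-\alpha'$ on a long interval around zero, and with $\phi''=\Lambda/2$ far from zero. If the interval is long enough, the even coercive function
$$j(s)=\tfrac R2s^2+\mathbb E\phi(s+w_1)$$
has $j''(0)<0$. It therefore has global minimizers $\pm s^\star$ with $s^\star>0$.

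Let $\chi(x)=\sin(x/\sigma)-\frac12e^{3/2}\sin(2x/\sigma)$. Then
$$\mathbb E\chi(s+w_0)=e^{-1/2}\big(\sin(s/\sigma)-\tfrac12\sin(2s/\sigma)\big),$$
whose absolute value is at most $c's^2$ for some $c'$. Take
$$S(\zeta)=\phi(\zeta_1)+\epsilon\,\chi(\zeta_0)\tanh\zeta_1+\text{const},$$
with the constant chosen to make $S\ge0$. For small $\epsilon>0$, the Hessian bounds hold and $\epsilon c'\le R/2$. Both inputs $(0,\pm s^\star)$ are then open-loop optimal.

Use $y_1=\chi(\zeta_0)+v_1$ with $v_1\sim\mathcal N(0,\sigma_v^2)$, and apply $u_0=0$ and $u_1=-s^\star\operatorname{sign}y_1$. The information is at most $\mathbb E\chi(w_0)^2/(2\sigma_v^2)$. The saving is
$$\epsilon\,\mathbb E[\tanh(s^\star+w_1)]\ \mathbb E\big[\chi(w_0)\big(2\Phi(\chi(w_0)/\sigma_v)-1\big)\big].$$
As $\sigma_v\to\infty$, this is asymptotic to a positive multiple of $1/\sigma_v$. ∎

We next vary the noise. A law $\mu$ satisfies *Talagrand's inequality* $\mathrm T_2(s^2)$ if $W_2^2(\nu,\mu)\le2s^2\,\mathbb D[\nu\|\mu]$ for all $\nu$, where $W_2$ is the quadratic Wasserstein distance. We use three published facts.

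- The inequality passes to $\mu^{\otimes k}$ with the same constant [10].
- Suppose there are $c_1,c_2,r_0>0$ such that $\mu^{\otimes k}\{\operatorname{dist}(\cdot,E)\ge r\}\le c_1e^{-c_2r^2}$ for all $k$, all $r\ge r_0$, and all sets $E$ of measure at least $1/2$. Then $\mu$ satisfies $\mathrm T_2(s^2)$ for some $s$ [16].
- A bounded 1-Lipschitz function on a Euclidean space is, for each $\epsilon>0$, uniformly within $\epsilon$ of a 1-Lipschitz function with $O(1/\epsilon)$-Lipschitz gradient. The implied constant is absolute [17].

**Theorem 6 (Admissible Noise).** Let $m=1$, and replace the Gaussian law in Assumption 1 by a centered law $\mu$ of finite variance.

(i) If $\mu$ satisfies $\mathrm T_2(s^2)$, then $V(\bar I)\le s^2\kappa\bar I$ under the curvature hypothesis of Theorem 2.

(ii) Suppose one constant $c>0$ gives $V(\bar I)\le c\bar I$ for every horizon, every budget, and every task with $R=1$ and $\|\nabla^2S\|\le1$. Then $\mu$ satisfies $\mathrm T_2(s^2)$ for some $s$.

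*Proof.* (i) Given $y$, couple the conditional law of $w$ optimally to $z\sim\mu^{\otimes T}$. Then $z$ is centered and independent of $y$, and $\mathbb E|w-z|^2\le2s^2\bar I$. The certificate in Theorem 2 makes (5) valid for all $d$. The rest of the proof of Theorem 1 applies unchanged.

(ii) Fix $E\subset\mathbb R^k$ of measure at least $1/2$. Let $E'=\{\operatorname{dist}(\cdot,E)\ge r\}$, and assume its measure $p$ is positive. Approximate $\min(\operatorname{dist}(\cdot,E),r)$ within $r/8$ by the third fact, mollify, and compose with a smooth step. This yields a smooth $\chi:\mathbb R^k\to[0,1]$ that vanishes on $E$ and equals one on $E'$. It satisfies $|\nabla\chi|=O(1/r)$ and $\|\nabla^2\chi\|=O(1/r^2)$, with absolute constants.

Take $T=k+1$ and
$$S(\zeta)=4\eta r^2\Big[2+\big(\chi(\zeta_{<k})-\mathbb E\chi(w_{<k})\big)\big(\sin(\zeta_k/r)-\mathbb E\sin(w_k/r)\big)\Big].$$
Then $S\ge0$, and $\|\nabla^2S\|\le1$ for a small absolute $\eta\in(0,1)$. The open-loop objective is convex. Its gradient vanishes at zero because the two factors are independent and centered there. Thus $u_{\rm ol}=0$.

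Let the only informative measurement be $y_k=\mathbf 1_{E'}(\zeta_{<k})$. Use $u_{<k}=0$ and $u_k=-\eta ry_k$. The information is the entropy of $y_k$, which is at most $p\log(e/p)$.

By dominated convergence, $\mathbb E[\sin(w_k/r)-\sin(w_k/r-\eta)]\ge\eta/2$ for all $r\ge r_0$, where $r_0$ depends only on $\mu$. Since $\mathbb E\chi(w_{<k})\le1/2$, the saving is at least
$$p\big(4\eta r^2\cdot\tfrac12\cdot\tfrac\eta2-\tfrac12\eta^2r^2\big)=\tfrac12p\,\eta^2r^2 .$$
The assumed linear law forces $p\le\exp(1-\eta^2r^2/(2c))$. The second fact completes the proof. ∎

## VII. Numerical Example

The scalar benchmark of [1] has $x_{t+1}=0.95x_t+u_t+w_t$, $y_t=x_t+v_t$, $\sigma^2=0.01$, and stage cost $x^2+u^2$. Its input-to-state gain is at most 20 at every horizon. We may therefore take $R=2$, $\alpha=0$ and $\Lambda=800$, which gives
$$\sigma^2\kappa=0.01\,(\sqrt{802}-\sqrt2)^2<7.24 .$$
Corollary 1 with $\lambda=1$ yields
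$$\frac{J_{\rm ol}}{1+3.62/\sigma_v^2}\le J^\star\le J_{\rm ol}.$$

| Sensor noise $\sigma_v$ | 2 | 5 | 10 | 30 |
|---|---|---|---|---|
| Guaranteed fraction of $J^\star$ | 52% | 87% | 96% | 99.5% |

The self-consistent TRFE bound is reported in [1] to pass 50% near $\sigma_v=2$ and 80% near $\sigma_v=10$. The table also holds for every nonlinear sensor with $|h(x)|\le|x|$.

## VIII. Conclusion

Under matched Gaussian noise and bounded curvature, the condition $\alpha\le R$ separates two regimes. When it holds, a nat is worth at most $\sigma^2(\sqrt{R+\Lambda}-\sqrt{R-\alpha})^2$, and no smaller constant works for the whole class. When it fails, the square-root dependence of the free energy bound cannot be removed in general.

The curvature assumptions are global. The sampled semiconvexity estimate for the Dubins car in [1] does not establish them, so we make no claim about that example. At large budgets the closed-form bound can be weaker than the TRFE bound, and the larger of the two should be used. For $T>2$ and $\alpha<R$, the exact worst-case saving at a finite budget remains open within the factor of two in Theorem 4.
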